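# A Null Law for Tree-Line Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree-line Principal Component Analysis summarizes a population of binary trees, after a decision has been made at every node as to which child is the left one. We find the limiting curve of explained variation for the two standard models of a random tree with $N$ nodes. A fixed fraction of a Yule tree takes $N^{1.1246\ldots+o(1)}$ components to explain, and a fixed fraction of a uniform tree takes $\exp\{(1+o(1))\log^2N/(4\pi)\}$. In both models the transition follows a Gaussian curve of explicit width. These results hold under the descendant correspondence, and we prove that the limit does not change when all left-right decisions are optimized jointly with the components.

## 1 Introduction

The variation explained by a Principal Component Analysis (PCA) is best judged against what the same analysis would explain in pure noise. For Euclidean data, random matrix theory supplies this baseline. Here we develop one for trees.

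Wang and Marron (2007) introduced tree-lines as one dimensional summaries of a population of trees. Aydın et al. (2009) showed how to compute the principal component tree-lines, and applied them to brain arteries. Richer components and a backward version were developed by Aydın et al. (2012) and Alfaro et al. (2014). All of these methods need a *correspondence*, i.e. an ordering of the children of each node. The *descendant correspondence* puts the larger subtree on the left. It explained much more of the artery data than ordering by thickness did, and Aydın et al. (2012) observed that it also compacts simulated populations.

This suggests a question. How many tree-lines does it take to explain a random tree, and could a better correspondence lower that number? The second part is the harder one. Swapping children can be used to match deeper structure, and there are exponentially many ways to do it. In a related problem, the largest common subtree of two uniform attachment trees, Bäumler et al. (2026) showed that such swaps improve on a canonical labeling by a power of $N$. For tree-line PCA we show that they gain nothing, even at second order.

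The closest combinatorial results concern the worst case. A smallest tree containing every tree with $N$ nodes has size $\exp\{(1+o(1))\log^2N/\log4\}$; see Goldberg and Livshits (1968) and Chung, Graham and Coppersmith (1981). The descendant correspondence is essentially the heavy path ordering of Sleator and Tarjan (1983), which was studied for random trees by Devroye, Holmgren and Sulzbach (2017). The factor $1/\pi$ below also appears in the analysis of weighted union-find by Knuth and Schönhage (1978). Reading a covering number from a central limit theorem for code lengths is an idea from source coding, due to Strassen (1962). Our main contribution is the bound over all correspondences.

Subsection 2.2 states the main result, Theorem 2.1, and Subsection 2.3 discusses its consequences. Section 3 contains the proofs.

## 2 Models and Analysis

A node is a finite word in $0$ (left) and $1$ (right), and a tree is a finite set of nodes closed under taking prefixes. Logarithms are natural, and $L=\log N$.

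In both models, a tree with $n$ nodes has a left subtree with $j$ nodes and a right subtree with $n-1-j$ nodes. Given $j$, these are drawn independently from the same model.

- **Yule Model** (the random binary search tree): $j$ is uniform on $\{0,\dots,n-1\}$.
- **Uniform Model:** $j$ has probability $C_jC_{n-1-j}/C_n$, where the $C_n$ are the Catalan numbers. All trees with $n$ nodes are then equally likely.

### 2.1 Tree Correspondence

**Definition 2.1.** A **relabeling** $g$ is an automorphism of the infinite rooted binary tree. It exchanges the two subtrees at each node of some set.

Every correspondence amounts to choosing one relabeling for each data tree. From now on, $t$ denotes a random tree with $N$ nodes that has been put in descendant correspondence, with ties broken by fair coins.

### 2.2 Tree-Lines

We take the root as the starting tree, so a tree-line grows along a path from the root. We use two facts from Aydın et al. (2009, Claims 3.1 and 3.2, and Theorem 2.1). First, the paths of $k$ tree-lines form a tree $S$ with at most $k$ leaves, and the projection of $t$ onto the union of these tree-lines is $t\cap S$. Second, each principal component follows the path with the greatest total weight of nodes not yet covered, where the weight of a node is its frequency. For a population this weight is $w(v)=P(v\in t)$.

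**Definition 2.2.** Let $S_k$ be the union of the paths of the first $k$ principal components. The **explained fraction** and the **optimal explained fraction** are
$$
V_N(k)=\frac1N E|t\cap S_k|,\qquad V_N^*(k)=\frac1N\max_S E\max_g|g(t)\cap S|,
$$
where $S$ ranges over trees with at most $k$ leaves.

Thus $V_N^*$ lets every tree be aligned with full knowledge of the components, and $V_N\le V_N^*$. The two differ in general. For $k=1$, the optimum aligns a longest path of each tree, which the descendant rule need not do.

**Theorem 2.1.** *For the Yule model, put $a_N=\gamma L$ and $b_N=\sigma\sqrt L$, where*
$$
\gamma=4\log2-\tfrac32\log3=1.1246\ldots,\qquad
\sigma^2=\tfrac38\log^23-\gamma\log2\,\log3+\tfrac12\gamma^2=0.2286\ldots
$$
*For the uniform model, put*
$$
a_N=\frac{L^2}{4\pi},\qquad b_N=\frac1\pi\sqrt{\frac{\log2}{6}}\;L^{3/2}.
$$
*In either model, if $(\log k-a_N)/b_N\to x\in\mathbb R$ as $N\to\infty$, then*
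$$
V_N(k)\to\Phi(x)\qquad\text{and}\qquad V_N^*(k)\to\Phi(x),
$$
*where $\Phi$ is the standard normal distribution function. The same limits hold in probability when the population is replaced by a sample of $n$ independent trees, provided $n/(kN)\to\infty$.*

### 2.3 Consequences for Data Analysis

For comparison, suppose that children are ordered by fair coins. This models a thickness correspondence in which thickness is unrelated to shape. Then $w(v)$ depends only on depth, and the best $k$ tree-lines explain the fraction $E\min(1,k2^{-d})$, where $d$ is the depth of a random node. It is classical that $d/L\to2$ in the Yule model, and that $d$ is of order $\sqrt N$ in the uniform model (Drmota, 2009). The number of components needed for a fixed fraction in $(0,1)$ is therefore as follows.

| Correspondence | Yule | Uniform |
|---|---|---|
| Fair coins | $N^{2\log2+o(1)}=N^{1.386\ldots+o(1)}$ | $e^{\Theta(\sqrt N)}$ |
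| Descendant | $N^{\gamma+o(1)}$ | $e^{(1+o(1))L^2/(4\pi)}$ |
| Jointly optimal | $N^{\gamma+o(1)}$ | $e^{(1+o(1))L^2/(4\pi)}$ |

The main lessons, all asymptotic, are these:

- The descendant correspondence produces a large gain even in pure noise. Such a gain is not by itself evidence of shared anatomy.
- Under either model, searching for a better correspondence does not move the limiting curve.
- Since $\gamma>1$, even $N$ components explain a vanishing fraction of a new tree with $N$ nodes. This holds for any training sample size and any alignment of the new tree.

Some condition on $n$ is needed for the in-sample statement, because $nN$ tree-lines explain the whole sample. We do not claim that ours is the weakest one.

## 3 Optimization proofs

We prove five claims and then deduce Theorem 2.1. The first reduces lower bounds on $V_N$ to finding a small set of frequent nodes.

**Claim 3.1.** *For every finite set $\mathcal A$ of nodes, $V_N(k)\ge E|t\cap\mathcal A|/N-|\mathcal A|/k$.*

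**Proof:** If $v\notin S_k$, then the path to $v$ was available at each of the $k$ steps, so each step gained at least $w(v)$. The total weight is $N$, hence $w(v)\le N/k$. Now sum over $\mathcal A\setminus S_k$. ∎

The upper bounds use power means. For weights $M+m=1$, write
$$
[x,y]_\theta=(Mx^\theta+my^\theta)^{1/\theta},\qquad [x,y]_0=x^My^m.
$$
These are increasing in $\theta$, and concave in $(x,y)$ for $0\le\theta\le1$. Hoeffding's lemma gives
$$
[x,y]_\theta\le[x,y]_0\exp\{\theta\log^2(x/y)/8\}.\tag{3.1}
$$

The next two claims concern the uniform model. Let $X$ be a uniformly chosen node of $t$, and walk from the root to $X$. Consider a step from a subtree of size $n$ to one of size $j$. Put $\ell=\log n$ and $\xi=\log(n/j)$, and let $I$ indicate a step to the right. Define $\Lambda=\frac12\sum\ell I$, where the sum is over all steps.

**Claim 3.2.** *In the uniform model, $(\Lambda-a_N)/b_N$ converges in law to a standard normal variable.*

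**Proof:** The sizes form a Markov chain. From $n\ge2$ it stops with probability $1/n$, which we record as a step to $1$ with $I=0$. By Stirling's formula, it enters a subtree of size $j$ with probability
$$
\frac{2jC_jC_{n-1-j}}{nC_n}=\frac{r_n}{n}\,\kappa(j/n)\Big\{1+O\Big(\frac1j+\frac1{n-j}\Big)\Big\},\tag{3.2}
$$
where $r_n=1/(2\sqrt{\pi n})$ and $\kappa(u)=u^{-1/2}(1-u)^{-3/2}$.

On $(0,1)$, read $\xi=-\log u$ and $I=1_{\{u<1/2\}}$. Let $\psi$ be $I\xi^i$ with $i\ge0$, or $\xi^i$ with $i\ge1$, for a fixed integer $i$. Comparing sums with integrals shows that the conditional mean of $\psi$ is
$$
E_n\psi=r_n\Big\{\int_0^1\psi\kappa\,du+O(n^{-1/3})\Big\}.
$$
An antiderivative of $\kappa$ is $2\sqrt{u/(1-u)}$, and $\int_0^1(1-u^s)\kappa\,du=2\sqrt\pi\,\Gamma(s+\frac12)/\Gamma(s)$. Hence
$$
\int I\kappa=2,\quad\int I\xi\kappa=\pi+2\log2,\quad\int\xi\kappa=2\pi,\quad\int\xi^2\kappa=8\pi\log2 .
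$$
Since $\sum\xi=L$ and $E_n\xi/r_n$ is bounded below,
$$
E\sum r_n=O(L).\tag{3.3}
$$

Next, $L^3=\sum\{\ell^3-(\ell-\xi)^3\}$. Each term has conditional mean $r_n\{6\pi\ell^2+O(\ell)\}$ and conditional second moment $O(r_n\ell^4)$. By (3.3) and the orthogonality of martingale differences,
$$
\sum r_n\ell^2=L^3/(6\pi)+O_P(L^{5/2}).
$$
Telescoping $\ell^2$ gives $\Lambda-a_N=\sum\Delta$, where $\Delta=\frac\ell2(I-\xi/\pi)+\xi^2/(4\pi)$. The integrals above yield
$$
E_n\Delta=O(r_n),\qquad E_n\Delta^2=r_n\Big\{\frac{\log2}{\pi}\ell^2+O(\ell)\Big\},\qquad E_n\Delta^4=O(r_n\ell^4).
$$
So the conditional means sum to $O_P(L)$, the conditional variances sum to $b_N^2(1+o_P(1))$, and the fourth moments sum to $O(L^5)=o(b_N^4)$. The martingale central limit theorem, under Lyapunov's condition, completes the proof. ∎

**Claim 3.3.** *In the uniform model, if $\log k=O(L^2)$, then $V_N^*(k)\le P(\Lambda\le\log k+2L^{7/5})+o(1)$.*

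**Proof:** Take $N$ large, and put $\theta=L^{-4/3}$ and $\epsilon=L^{-2}$. At a node whose subtree has size $n\ge2$, let the child subtrees have sizes $M(n-1)\ge m(n-1)$, and put $q=L^4/\sqrt n$. Give the left and right edges the multipliers
$$
\begin{cases}
(1,\,1)&\text{if }n<L^{30},\\
(1,\,0)&\text{if }n\ge L^{30}\text{ and }m<L^{-3},\\
(e^{-u},\,e^{-u}/q)&\text{otherwise, where }e^u=1+[q,1/q]_\theta .
\end{cases}
$$
Let $\Pi(v)$ be the product of the multipliers from the root to $v$. For a tree $t'$, set
$$
W(t',S)=\max_g\Big\{\frac1{|t'|}\sum_{v\in t',\ g(v)\in S}\Pi(v)^\theta\Big\}^{1/\theta}.
$$
We show by induction on $n\le N$ that, if $t'$ is a uniform tree of size $n$ in descendant correspondence and $S$ has at most $k$ leaves, then
$$
EW(t',S)\le k^{1+\epsilon}.\tag{3.4}
$$
This is clear if $S$ is empty or $n<L^{30}$.

Otherwise, let the two subtrees of $S$ have $k_0\ge k_1$ leaves, and put $A=k_0^{1+\epsilon}$ and $B=k_1^{1+\epsilon}$. Separating the root gives $W\le\frac1n+(1-\frac1n)\widetilde W$, where $\widetilde W$ is defined like $W$ by averaging over the other $n-1$ nodes. Condition on $m$, and bound the maximum over the two choices at the root by their sum. If $m<L^{-3}$, the conditional mean of $\widetilde W$ is at most $A+B$. If $m\ge L^{-3}$, Jensen's inequality bounds it by
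$$
e^{-u}\big([A,B/q]_\theta+[B,A/q]_\theta\big)\le\max(A,B/q).
$$
The second case has probability $O(L^{3/2}/\sqrt n)\le\epsilon q$. Therefore
$$
E\widetilde W\le A+(1+\epsilon)B\le(k_0+k_1)^{1+\epsilon},
$$
where the last step uses convexity. This proves (3.4).

We now compare $\log\Pi(X)$ with $\Lambda$, using (3.2) and (3.3). A step crosses an edge with multiplier $0$ with probability $O(r_nL^{-3/2})$, so with high probability no step does. By (3.1),
$$
\log[q,1/q]_\theta\le-(M-m)\log(1/q)+\tfrac\theta2\log^2(1/q).
$$
Splits with $L^{-3}\le m<\frac14$ have probability $O(r_nL^{3/2})$, and they have $u\le L^{-5}$. Splits with $m\ge\frac14$ have probability $O(r_n)$, and they have $u\le\log2+\theta L^21_{\{M-m\le\theta L\}}$. The event in this indicator has probability $O(r_n\theta L)$. Hence $E\sum u=O(L+\theta^2L^4)=O(L^{4/3})$.

There are at most $\log_2N$ right steps. Apart from $u$, each contributes $\ell/2+O(\log L)$ to $\log\Pi(X)$. Thus $\log\Pi(X)\ge\Lambda-O_P(L^{4/3})$.

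Finally, for every $y$, splitting the nodes according to whether $\log\Pi(v)\le y$ gives
$$
\frac1NE\max_g|g(t)\cap S|\le P(\log\Pi(X)\le y)+e^{-\theta y}EW(t,S)^\theta .
$$
Take $y=(1+\epsilon)\log k+L^{7/5}$. By (3.4), the last term is at most $\exp(-L^{1/15})$. ∎

The preceding proof could afford to lose a constant factor at each balanced split. In the Yule model such a loss would change the exponent, so we need an inequality that is exact at the optimum.

**Claim 3.4.** *Let $A,B\ge0$ be random variables with $EA^2=EB^2=1$, and let $(A',B')$ be an independent copy of $(A,B)$. Put $c=\log27$, $h(\tau)=\frac{64}{27}\cosh^{-6}(\tau/12)$, and*
$$
\Psi(\tau)=h(\tau)\int_0^1e^{-cs}\,E\max\big\{e^{\tau s/2}A^{1+s}B'^{\,1-s},\ e^{-\tau s/2}B^{1+s}A'^{\,1-s}\big\}\,ds .
$$
*There is an absolute constant $c_0>0$ such that, whenever $\tau=6\log(a/b)$ with $a\ge b>0$ and $a+b=1$,*
$$
\Psi(\tau)\le1-c_0\big\{(a-\tfrac34)^2+E(A-1)^2+E(B-1)^2\big\}.
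$$

**Proof:** Write $(A,B)=(Q(1-z),Q(1+z))$ with $Q\ge0$ and $|z|\le1$, and let $H=Q(1-z^2)$. Then
$$
EQ^2(1+z^2)=1,\qquad EQ^2z=0,\qquad E(A-1)^2+E(B-1)^2=4(1-EQ).\tag{3.5}
$$

*Step 1: Linearization.* Let $\phi_s(x,y)=\big(e^{-\tau s/2}\max(x,y)-e^{\tau s/2}\min(x,y)\big)_+$, and define
$$
\alpha_0=\int_0^1(1-s)e^{(\tau/2-c)s}ds,\qquad
\alpha_1=\int_0^1se^{(\tau/2-c)s}ds,\qquad
\beta=\int_0^1se^{-(\tau/2+c)s}ds,
$$
$$
J(z)=\int_0^1se^{-cs}\big(e^{-\tau s/2}(1+z)^2-e^{\tau s/2}(1-z)^2\big)_+ds,
$$
$$
F=\frac12\int_0^1(1-s)e^{-cs}E\phi_s(AB',BA')\,ds .
$$
Use $A^{1+s}B'^{\,1-s}\le sA^2+(1-s)AB'$, and likewise for the other term. The pair $(AB',BA')$ is exchangeable and $EA\,EB\le(EQ)^2$, so
$$
\Psi/h\le\alpha_1+EQ^2J(z)+\alpha_0(EQ)^2+F.\tag{3.6}
$$

We have $J(z)=0$ for $z\le0$. For $z>0$,
$$
J(z)\le4\beta z,\qquad\text{and}\qquad J(z)\le\frac{64z^2}{15\tau^2}\quad\text{if }0<\tau\le6.\tag{3.7}
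$$
The first bound is immediate. For the second, put $u=\log\frac{1+z}{1-z}$, $v=e^u-1$ and $w=u+u^2$. Since $\tau/2<c$,
$$
J(z)\le\int_0^\infty s\big(e^{-\tau s}(1+z)^2-(1-z)^2\big)_+ds=\frac{4z^2}{\tau^2}\Big\{1+\frac{2(v-w)}{v^2}\Big\}.
$$
So it suffices to show $v-w\le v^2/30$. The function $v/u$ is convex and $w/u$ is linear. Checking endpoints therefore gives $v\le w$ for $u\le\log6$, and $v\le1.2w$ for $u\le2.3$. For $\log 6\le u\le 2.3$ it follows that $v-w\le v/6\le v^2/30$. For $u\ge2.3$ we have $w>7.5$, and $v-w\le v^2/(4w)$.

*Step 2: A positive definite kernel.* For $\eta,\rho>0$, let
$$
G(x,y)=\frac12\int_0^\infty\eta\rho e^{-\rho s}\phi_s(x,y)\,ds,\qquad
T=\frac{\eta\rho}{\rho+\tau/2},\qquad
K=\frac{\eta}{4/3+\tau^2/(5\rho^2)} .
$$
Writing positive parts in terms of minima gives $G(x,y)=T\frac{x+y}2-\sqrt{xy}\,\mathcal K(\log\frac yx)$, where
$$
\mathcal K(u)=\frac{\eta\rho}2\int_{\mathbb R}e^{-\rho|s|-|u-\tau s|/2}ds,\qquad
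\widehat{\mathcal K}(\omega)=\frac{\eta}{(\frac14+\omega^2)(1+\tau^2\omega^2/\rho^2)}>0 .
$$
Let $\zeta$ be the distribution of $\log(B/A)$ on $\{AB>0\}$, weighted by $\sqrt{AB}$. Then
$$
EG(AB',BA')=T\,EA\,EB-\langle\zeta,\zeta\rangle,
$$
where $\langle\cdot,\cdot\rangle$ is the positive semidefinite form with kernel $\mathcal K(u-u')$.

For the unit mass $\delta_0$ we have $\langle\delta_0,\delta_0\rangle=T$ and $\langle\zeta,\delta_0\rangle=T\,EQ-EG(A,B)$. The Cauchy–Schwarz inequality gives
$$
EG(AB',BA')\le2\,EQ\;EG(A,B).\tag{3.8}
$$
Also $EH=\int\psi\,d\zeta$ for $\psi(u)=\operatorname{sech}(u/2)$. The integrals of $\psi^2$, $\psi'^2$ and $\psi''^2$ are $4$, $\frac13$ and $\frac7{60}$, so $\frac1{2\pi}\int|\widehat\psi|^2/\widehat{\mathcal K}=1/K$. Cauchy–Schwarz in Fourier space now gives
$$
EG(AB',BA')\le T(EQ)^2-K(EH)^2.\tag{3.9}
$$

*Step 3: The range $\tau\ge6$.* Both $F$ and $J$ decrease in $\tau$, so we may evaluate them at $\tau=6$. As $(1-s)e^{-cs}\le e^{-21s/5}$, we have $F\le EG(AB',BA')$ with $\tau=6$ and $\rho=1/\eta=21/5$.

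For $0\le z\le1$, put $\chi=\big(\frac{1-z}{1+z}\big)^{1/5}$. Integration gives
$$
G_0(z):=G(1-z,1+z)=\tfrac5{72}(1+z)(1-6\chi^5+5\chi^6)\le\frac{5z^2}{6(5+z)} .
$$
The inequality holds because
$$
3(1-\chi^5)^2-(3+2\chi^5)(1-6\chi^5+5\chi^6)=5\chi^5(1-\chi)^2(2+\chi-\chi^3-2\chi^4)\ge0 .
$$
Put $\alpha=61/135$. Since $\alpha\ge25/72$ and $G_0$ is even, this bound implies $2G_0+G_0^2/\alpha\le z^2/3$ on $[-1,1]$. By (3.8), Jensen's inequality, (3.7) and (3.5),
$$
\alpha(EQ)^2+F+EQ^2J\le EQ^2\big\{\alpha(1+G_0/\alpha)^2+J\big\}\le EQ^2\big\{\alpha+(\tfrac13+\tfrac{16}{135})z^2\big\}=\alpha .
$$
In this range $\alpha_0>0.454>\alpha+0.002$. So (3.6) yields
$$
\Psi\le h(\alpha_0+\alpha_1)-0.002\,h\,(1-EQ).
$$
Now $h=(16ab/3)^3$ and $\alpha_0+\alpha_1=\int_0^1\big(\frac a{3b}\big)^{3s}ds$. The inequality of Lin (1974) states that $\int_0^1u^{3s}ds\le\big(\frac{1+u}2\big)^3$ for $u>0$. It gives
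$$
h(\alpha_0+\alpha_1)\le\big\{1-(\tfrac43a-1)^2\big\}^3.\tag{3.10}
$$
For $a\le0.9$, $h$ is bounded below and the claim follows from (3.5). For $a>0.9$, (3.10) alone suffices.

*Step 4: The range $0\le\tau\le6$.* Here it is enough to bound $\Psi$ by an absolute constant less than $1$. We do so at finitely many points and then interpolate.

Choose $\eta=0.214763\ldots$ and $\rho=5.15340\ldots$ so that $\eta\rho e^{-\rho s}$ has the same mass and first moment on $[0,\infty)$ as $(1-s)_+e^{-cs}$. By log-concavity, the second weight exceeds the first exactly on an interval. The function $s\mapsto\phi_s$ is convex. Subtracting its secant line over that interval shows that $F\le EG(AB',BA')$.

Put $R=\alpha_0+T$. Suppose that positive numbers $x,y,\lambda,f$ satisfy:

1. $(x+y)^2/R-y^2/K\ge1$;
2. $(x+yz^2)^2+\lambda z\le f(1+z^2)$ for $0\le z\le1$;
3. either $\lambda\ge2\beta$, or $(x+y)^2+64/(15\tau^2)-\lambda\le2f$.

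Condition 1 says that $Ru^2-Kv^2\le\{(x+y)u-yv\}^2$ for all $u,v$. Hence $R(EQ)^2-K(EH)^2\le EQ^2(x+yz^2)^2$. Conditions 2 and 3, with (3.7), give
$$
(x+yz^2)^2+J(z)-\lambda z\le f(1+z^2)\qquad(|z|\le1).
$$
(For $z\ge0$ under the second alternative, use $z^4\le z^2\le z$ and check $z=0$ and $z=1$.) Thus (3.5), (3.6) and (3.9) give $\Psi\le h(\alpha_1+f)$.

The table lists six such choices. The columns from $h$ to $2\beta$ are rounded, and the others are exact.

| $\tau$ | $h$ | $R$ | $K$ | $\alpha_1$ | $2\beta$ | $x$ | $y$ | $\lambda$ | $f$ | $r$ |
|---|---|---|---|---|---|---|---|---|---|---|
| 0.8 | 2.33900 | .43196 | .16049 | .09358 | .12935 | .544 | .170 | .1294 | .3280 | .81 |
| 2.2 | 2.14421 | .44807 | .15679 | .13365 | .09662 | .554 | .185 | .0967 | .3280 | .69 |
| 3.4 | 1.86893 | .47506 | .15120 | .18601 | .07688 | .576 | .196 | .0769 | .3448 | .61 |
| 4.4 | 1.59750 | .50867 | .14520 | .24936 | .06445 | .604 | .215 | .0645 | .3745 | .40 |
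| 5.0 | 1.42849 | .53466 | .14114 | .29953 | | .6304 | .183 | .0334 | .3995 | .25 |
| 5.5 | 1.28884 | .56024 | .13757 | .35044 | | .6507 | .196 | .0120 | .4238 | .30 |

Conditions 1 and 3 are checked by substitution, with the second alternative of condition 3 in the last two rows. For condition 2 in the first four rows, use $z^4\le2z^2-\frac{32}{27}z+\frac5{27}$, where the difference is $(z-\frac13)^2(1-z)(z+\frac53)$. In the last two rows, use $z^4\le z^2$. In each case what remains is a positive quadratic with negative discriminant.

In every row $h(\alpha_1+f)\le1-r^2/48$, so $\log\Psi\le-r^2/48$. By (3.10), the latter bound also holds at $\tau=6$ with $r=0.3$. Exchanging $A$ and $B$ shows that it holds at $\tau=-0.8$ with $r=0.81$.

The function $\Psi/h$ is log-convex in $\tau$, being an integral of maxima of exponentials. Also $(\log h)''\ge-1/24$. Consider two consecutive points among these eight, at distance $d$, with values $r$ and $r'$. At relative position $u\in[0,1]$ between them,
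$$
48\log\Psi\le-(1-u)r^2-ur'^2+u(1-u)d^2 .
$$
In all seven cases $d<r+r'$, which makes the right side negative throughout $[0,1]$. ∎

We apply this to the continuous version of the Yule tree. Let the $M_v$ be independent and uniform on $[\frac12,1]$. Put $\mu(\emptyset)=1$, $\mu(v0)=M_v\mu(v)$ and $\mu(v1)=(1-M_v)\mu(v)$. Then $p(v)=E\mu(v)$ is a product with one factor $\frac34$ for each $0$ in $v$, and one factor $\frac14$ for each $1$. For a measure $\nu$ on the words of length $D$, define
$$
Z_D(\nu)=\max_g\sum_{|v|=D}\mu(v)\Big\{\frac{\nu(g(v))}{p(v)}\Big\}^\theta .
$$

**Claim 3.5.** *There are constants $C,\theta_0>0$ such that $EZ_D(\nu)\le e^{C\theta^3D}$ for all $0<\theta\le\theta_0$, all $D$, and all probability measures $\nu$.*

**Proof:** Let $W=Z_D(\nu)^{1/\theta}$. It suffices to show, for measures of any total mass $|\nu|$, that $\|W\|_6\le(1+C\theta^2)^D|\nu|$. The case $D=0$ is trivial. Split $\nu$ into $\nu_0$ and $\nu_1$ according to the first letter. With weights $M=M_\emptyset$ and $m=1-M$,
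$$
W=\max\big\{[\tfrac43W_0,\,4W_1']_\theta,\ [\tfrac43W_1,\,4W_0']_\theta\big\}.
$$
Here $W_i$ and $W_i'$ are the quantities of depth $D-1$ for $\nu_i$, computed in the left and right subtrees. The pairs $(W_0,W_1)$ and $(W_0',W_1')$ are independent, identically distributed, and independent of $M$.

So we need $\|W\|_6\le(1+C\theta^2)(a+b)$, where $a=\|W_0\|_6$ and $b=\|W_1\|_6$. By scaling and symmetry, assume $a+b=1$ and $a\ge b$. Put $A=(W_0/a)^3$ and $B=(W_1/b)^3$, with $B=1$ if $b=0$. Then $EW^6=Ef_\theta(a,A,B,A',B')$, where
$$
f_\theta=2\int_{1/2}^1\max\big\{[\tfrac43aA^{1/3},4bB'^{1/3}]_\theta,\ [\tfrac43bB^{1/3},4aA'^{1/3}]_\theta\big\}^6dM .
$$
Substituting $s=2M-1$ shows that $Ef_0=\Psi(6\log(a/b))$, while $f_0=0$ if $b=0$. Let $\delta$ be the Euclidean distance from $(a,A,B,A',B')$ to $(\frac34,1,1,1,1)$. Claim 3.4 gives $Ef_0\le1-\frac12c_0E\delta^2$. It remains to prove that, for small $\theta$, we have pointwise
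$$
f_\theta-f_0\le\tfrac12c_0\delta^2+C\theta^2.\tag{3.11}
$$

First let $\delta\le\frac1{10}$. By (3.1), passing from $0$ to $\theta$ increases the first mean by $O(\theta\delta^2)$ and the second by $O(\theta)$. At $\theta=0$ the ratio of the second mean to the first is $3^{-s}e^{O(\delta)}$. So the second can attain the maximum only when $s=O(\theta+\delta)$. Hence $f_\theta-f_0=O(\theta\delta^2+\theta\delta+\theta^2)$, which gives (3.11).

Now let $\delta>\frac1{10}$, so that $A^2+B^2+A'^2+B'^2=O(\delta^2)$. The functions $f_\theta$ are continuous, are homogeneous of degree two in $(A,B,A',B')$, and decrease to the continuous function $f_0$. Apply Dini's theorem on the unit sphere, with $a\in[\frac12,1]$. It gives $f_\theta-f_0=o(1)\,\delta^2$ uniformly as $\theta\to0$, and (3.11) follows. ∎

We can now assemble the main result.

**Proof of Theorem 2.1:** In each model it suffices to show $\liminf V_N(k)\ge\Phi(x)\ge\limsup V_N^*(k)$.

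*Uniform model.* The upper bound follows from Claims 3.2 and 3.3. For the lower bound, write a word as $v=0^{h_0}10^{h_1}1\cdots10^{h_r}$, and give it the code length
$$
\lambda(v)=\sum_{i=0}^r\log\{2(1+L)(h_i+1)\}.
$$
Over the words of length less than $N$ we have $\sum e^{-\lambda(v)}\le\sum_r2^{-r-1}=1$. So the set $\mathcal A$ of such words with $\lambda(v)\le\log k-L$ has $o(k)$ elements.

By (3.2), the walk to $X$ turns right or stops with probability at least a constant times $n^{-1/2}$ when the current size is $n$. It has $O(L)$ runs of left steps. With high probability, therefore, every run that begins at size $n$ has length at most $L\sqrt n$. On this event $\lambda(X)\le\Lambda+O(L\log L)$. Claims 3.1 and 3.2 give the lower bound.

*Yule model.* As in Devroye (1986), put $N_\emptyset=N$, $N_{v0}=\lfloor M_vN_v\rfloor$ and $N_{v1}=\lfloor(1-M_v)N_v\rfloor$. Then $t=\{v:N_v\ge1\}$ has the required law, and its subtree sizes satisfy $N_v\le N\mu(v)$.

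Let $R=L^{1/3}$, and let $\mathcal C$ consist of the first node with $\mu(v)<R/N$ on each infinite path. The expected number of nodes with $\mu(v)\ge u$ is $2/u-1$ for $0<u\le1$, and $\sum_{v\in\mathcal C}\mu(v)=1$. Consequently, for all subsets of $\mathcal C$ at once, the fraction of $t$ at or below the subset differs from its $\mu$-mass by at most a random variable of mean $2/R$.

Draw $Y\in\mathcal C$ with probabilities $\mu$. Along a path drawn from $\mu$, the successive factors $U$ of $\mu$ are independent with density $2u$ on $(0,1)$. The letter is $1$ exactly when $U<\frac12$. The increments of $-\log\mu$ and $-\log p$ are thus
$$
\xi=-\log U,\qquad\xi'=\log\tfrac43+1_{\{U<1/2\}}\log3 .
$$
Direct integration gives $E\xi=\frac12$, $E\xi'=\gamma/2$ and $\operatorname{Var}(\xi'-\gamma\xi)=\sigma^2/2$. By the law of large numbers and the central limit theorem for renewal reward processes,
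$$
|Y|/L\to2\ \text{ in probability},\qquad\frac{-\log p(Y)-a_N}{b_N}\to\mathcal N(0,1)\ \text{ in law}.\tag{3.12}
$$

For the lower bound, put $y=\log k-L^{2/5}$. At most $(1+4y)e^y$ words have $p(v)\ge e^{-y}$. Let $\mathcal A$ consist of these words and their descendants within $R$ generations, so that $|\mathcal A|=o(k)$. A subtree of $t$ rooted in $\mathcal C$ has fewer than $R$ nodes. Hence
$$
E|t\cap\mathcal A|/N\ge P(-\log p(Y)\le y)-2/R\to\Phi(x),
$$
and Claim 3.1 applies.

For the upper bound, let $S$ have at most $k$ leaves. Put $D=\lceil3L\rceil$, $\theta=L^{-1/3}$ and $k'=k(D+1)$. At most $k'$ nodes of $S$ have depth at most $D$. Define $\nu$ by choosing one of them uniformly and extending it to length $D$ with independent letters of law $(\frac34,\frac14)$.

Given a relabeling $g$, remove its swaps at and below $\mathcal C$. This does not change its action on $\mathcal C$. If $v\in\mathcal C$, $g(v)\in S$ and $|vu|=D$, we now have $\nu(g(vu))\ge p(u)/k'$. So for every $g$,
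$$
\sum_{v\in\mathcal C,\ |v|\le D,\ g(v)\in S}\mu(v)\{k'p(v)\}^{-\theta}\le Z_D(\nu).
$$
A descendant of $v$ can be mapped into $S$ only if $v$ is. Therefore
$$
\frac1NE\max_g|g(t)\cap S|\le\frac2R+P(|Y|>D)+P\big(-\log p(Y)\le\log k'+L^{2/5}\big)+e^{-\theta L^{2/5}}EZ_D(\nu).
$$
Claim 3.5 gives $EZ_D(\nu)=O(1)$ uniformly in $S$. By (3.12), the right side tends to $\Phi(x)$.

*Samples.* Claim 3.1 also holds for the empirical distribution. The sets $\mathcal A$ above are deterministic, so the lower bounds carry over by Chebyshev's inequality. For the upper bounds, it is enough to consider the at most $2^{kN}$ unions of $k$ paths of length $N$. By Hoeffding's inequality, the sample version of $V_N^*(k)$ exceeds $V_N^*(k)+\varepsilon$ with probability at most $2^{kN}e^{-2n\varepsilon^2}$, which tends to $0$. ∎

## References

Alfaro, C. A., Aydın, B., Valencia, C. E., Bullitt, E. and Ladha, A. (2014). Dimension reduction in principal component analysis for trees. *Comput. Statist. Data Anal.* **74**. arXiv:1202.2371.

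Aydın, B., Pataki, G., Wang, H., Bullitt, E. and Marron, J. S. (2009). A principal component analysis for trees. *Ann. Appl. Stat.* **3**, 1597–1615. Numbering as in arXiv:0810.0944.

Aydın, B., Pataki, G., Wang, H., Ladha, A., Bullitt, E. and Marron, J. S. (2012). New approaches to principal component analysis for trees. arXiv:1202.2370.

Bäumler, J., Kerriou, C., Lodewijks, B., Martin, J., Powierski, E., Rácz, M. Z. and Sridhar, A. (2026). On the largest common subtree of uniform attachment trees. arXiv:2609.30098.

Chung, F. R. K., Graham, R. L. and Coppersmith, D. (1981). On trees containing all small trees. In *The Theory and Applications of Graphs*. Wiley.

Devroye, L. (1986). A note on the height of binary search trees. *J. ACM* **33**, 489–498.

Devroye, L., Holmgren, C. and Sulzbach, H. (2017). The heavy path approach to Galton–Watson trees with an application to Apollonian networks. arXiv:1701.02527.

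Drmota, M. (2009). *Random Trees*. Springer.

Goldberg, M. K. and Livshits, E. M. (1968). On minimal universal trees. *Math. Notes* **4**.

Knuth, D. E. and Schönhage, A. (1978). The expected linearity of a simple equivalence algorithm. *Theoret. Comput. Sci.* **6**, 281–315.

Lin, T.-P. (1974). The power mean and the logarithmic mean. *Amer. Math. Monthly* **81**, 879–883.

Sleator, D. D. and Tarjan, R. E. (1983). A data structure for dynamic trees. *J. Comput. System Sci.* **26**, 362–391.

Strassen, V. (1962). Asymptotische Abschätzungen in Shannons Informationstheorie. In *Trans. Third Prague Conf. Information Theory*, 689–723.

Wang, H. and Marron, J. S. (2007). Object oriented data analysis: Sets of trees. *Ann. Statist.* **35**, 1849–1873.
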